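# Model Confidence Sets of Optimal Size in High-dimensional Linear and Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how small a confidence set for the support of a sparse regression can be, with no condition on the signal strength or on the correlations among the covariates. The answer is the sum $Z=\sum_\tau\exp(-d_\tau^2)$ over the wrong models $\tau$, where $d_\tau$ is the distance from the true linear predictor to the span of $\tau$. Every honest confidence set contains on average at least a constant multiple of $Z$ wrong models. We construct one set, with finite-sample coverage, that attains this bound around every coefficient vector in a local minimax sense. It loses only an exponent $1+\epsilon$ and a factor of order $1/\epsilon$ in the signal-to-noise ratio. No constant depends on the sample size, the dimension, the sparsity or the design. In the Gaussian linear model the result holds for every design matrix and gives a necessary and sufficient signal strength condition. In the logistic model coverage holds without assumptions. The size bound there holds under a leverage condition that Gaussian designs with any covariance satisfy when the linear predictor has bounded variance and $n\gtrsim(s\log p)^2$.

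## 1 Introduction

When covariates are correlated or signals are weak, the data may not single out the true model. A model confidence set reports this uncertainty as a list of models. Hou et al. (2024) construct such lists for high-dimensional logistic regression by the repro samples method, following Wang et al. (2022) for linear regression. Their coverage guarantee requires a signal strength condition, and they ask whether the true model can be captured without one. The list of all models always covers, so the substance of the question is how short a valid list can be.

We answer this question design by design. Let $\beta_0$ have support $\tau_0$, let $V_\tau$ be the span of the columns of $X$ in model $\tau$, and put
$$Z_\lambda(\beta_0)=\sum_{|\tau|\le s,\ \tau\ne\tau_0}\exp\{-\lambda\,\mathrm{dist}(X\beta_0,V_\tau)^2\}.$$
A set with coverage $\alpha$ at every sparse vector contains on average at least $\alpha^2Z_1(\beta_0)$ wrong models, even if it was designed with $\beta_0$ in mind. Our main result is that a single procedure, which knows nothing about $\beta_0$, comes close to this bound.

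The obstacle is the $s$ nuisance coefficients. Estimating them can perturb a squared distance by an amount of order $s$, while the squared distances that matter in $Z_\lambda$ may be of order one. We avoid fitting the models separately. Instead we draw one artificial mean vector from a tempered posterior and compare it with its projection onto each model. We prove that this comparison is a valid test for any prior, although it uses the data twice. We then choose a prior that is almost invariant under projections onto nearby models. This forces all retained models to pass close to one common point, and $Z_\lambda$ bounds the number of such models.

The contributions are the following.

1. For the Gaussian linear model with an arbitrary design, we determine the local minimax expected size of a model confidence set (Theorems 1 and 2).
2. We give a signal strength condition that is necessary and sufficient, up to constants, for a confidence set of about $N$ models to exist (Corollary 1).
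3. For the logistic model, we give a set that covers for every design and every sparse coefficient vector. It attains the same benchmark under a leverage condition that allows arbitrary collinearity (Theorem 3).
4. We show that ranking models by their fitted likelihood can cost a factor $\sqrt s$ in the signal-to-noise ratio, and that the local supremum in our bound cannot be removed (Proposition 1).

### 1.1 Related works

Model confidence sets are studied by Hansen et al. (2011), Ferrari and Yang (2015) and Li et al. (2019). The repro samples method (Xie and Wang, 2022) brings them to high dimensions, and Hou et al. (2025) give an upper bound on the expected size of its candidate set. We know of no matching upper and lower bounds for a general design. Nickl and van de Geer (2013) study the diameter of confidence sets for the coefficient vector, which is a different problem.

For selecting one model, the standard condition is $\mathrm{dist}(X\beta_0,V_\tau)^2\gtrsim|\tau_0\setminus\tau|\log p$ (Shen et al., 2012; Guo et al., 2020). It is sharp in the worst case but not for a given design. Roy et al. (2023) refine it for best subset selection through two complexities of the design, one of which measures the noise fitted by wrong models. Gao et al. (2023) improve on best subset selection for covariances arising from structural equation models. These works concern the probability of exact selection, whereas our criterion is expected size. The pairwise tests of Goldenshluger et al. (2015) apply to general convex hypotheses. They are optimal up to the logarithm of the number of hypotheses, which here is of order $s\log p$.

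Several ingredients have precedents. The lower bound is an application of the identity of Pratt (1961). The stability of tempered posteriors underlies the risk bounds of Leung and Barron (2006). Goutis and Robert (1998) project posterior draws onto submodels. Wasserman et al. (2020) obtain finite-sample likelihood ratio tests by splitting the sample. Using an invariant measure of a chain of improving moves is borrowed from the theory of internal regret (Blum and Mansour, 2007). The passage to binary responses uses a multiplicative form of Lindeberg's method (see Chatterjee, 2006).

### 1.2 Organization

Section 2 sets up the problem. Section 3 gives the procedure and the main results. Section 4 works out an example, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Fix $p\ge2$ and $1\le s\le p$. Let $\mathcal T=\{\tau\subset[p]:|\tau|\le s\}$, so that $|\mathcal T|\le(2p)^s$. Let $\Theta_k$ be the set of vectors in $\mathbb R^p$ with at most $k$ nonzero entries.

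The design $X\in\mathbb R^{n\times p}$ has rows $x_i^\top$ and columns $X_j$. We write $P_\tau$ for the orthogonal projection onto $V_\tau=\mathrm{span}\{X_j:j\in\tau\}$ and $Q_\tau=I-P_\tau$. The norm $\|\cdot\|$ is Euclidean and $\|\cdot\|_4$ is the $\ell_4$ norm. The letters $c$ and $C$ stand for absolute positive constants whose values may change.

### 2.2 Model set-up

The design is fixed, or conditioned upon. The vector $\beta_0\in\Theta_s$ is unknown and has support $\tau_0$. We consider the linear model with known noise level,
$$Y=X\beta_0+z,\qquad z\sim N(0,I_n),\tag{1}$$
and the logistic model with independent responses,
$$y_i\sim\mathrm{Bernoulli}\{\mu(x_i^\top\beta_0)\},\qquad\mu(u)=(1+e^{-u})^{-1}.\tag{2}$$

As in Hou et al. (2024), $\alpha\in(0,1)$ is the confidence level. A possibly randomized set $\Gamma\subset\mathcal T$ is *honest* if
$$\mathbb P_\beta\{\mathrm{supp}(\beta)\in\Gamma\}\ge\alpha\quad\text{for all }\beta\in\Theta_s.$$
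We measure its size by $\mathbb E_{\beta_0}|\Gamma\setminus\{\tau_0\}|$, the expected number of wrong models.

### 2.3 The benchmark

For $\beta\in\Theta_s$ and $\lambda>0$, define
$$Z_\lambda(\beta)=\sum_{\tau\in\mathcal T,\ \tau\ne\mathrm{supp}(\beta)}e^{-\lambda\|Q_\tau X\beta\|^2}.$$
This is $Z_1$ for the design $\sqrt\lambda X$, so $\lambda$ multiplies the signal-to-noise ratio.

Our local neighborhoods are
$$\mathcal N_r(\beta_0)=\big\{\beta:\ \mathrm{supp}(\beta)=\tau_0,\ \ \beta_j/\beta_{0,j}\ge\tfrac12\text{ for }j\in\tau_0,\ \ \|X(\beta-\beta_0)\|^2\le r\big\},$$
and we put
$$\bar Z_{\lambda,r}(\beta_0)=\sup_{\beta\in\mathcal N_r(\beta_0)}Z_\lambda(\beta).$$
We will take $r\asymp s$, the squared radius of the usual confidence ellipsoid when $\tau_0$ is known. Within the neighborhood no signal changes sign or loses more than half of its size.

## 3 Method and Theory

### 3.1 Lower bound

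**Theorem 1.** *In model (1) or (2), for every design, every honest $\Gamma$ and every $\beta_0\in\Theta_s$,*
$$\mathbb E_{\beta_0}|\Gamma\setminus\{\tau_0\}|\ge\alpha^2Z_1(\beta_0).$$

This bound is elementary. It tests each wrong model against the known alternative $\beta_0$, and charges nothing for the nuisance coefficients or for the search over models.

### 3.2 Construction of the confidence set

Fix $\gamma=1/18$ and $\lambda_0=10^{-4}$. Given a probability measure $q$ on $\mathbb R^n$, draw an artificial mean $m$ from
$$\mathbb P(dm\mid Y)\propto\exp(-\gamma\|Y-m\|^2/2)\,q(dm).\tag{3}$$
For each model, compute
$$D_\tau=\langle Q_\tau m,Y\rangle-\tfrac14\|Q_\tau m\|^2.\tag{4}$$
A large $D_\tau$ means that the data support the part of $m$ lying outside model $\tau$.

**Lemma 1.** *In model (1), for every probability measure $q$, we have $\mathbb E\,e^{\gamma D_{\tau_0}}\le1$.*

The lemma gives coverage with a threshold that does not depend on $s$, and it leaves $q$ free. We choose $q$ to make the set small. Put
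$$W(m)=\sum_{\tau\in\mathcal T}e^{-\lambda_0\|Q_\tau m\|^2},\qquad w_\tau(m)=\frac{e^{-\lambda_0\|Q_\tau m\|^2}}{W(m)}.$$
Define a Markov kernel $K$ by the following move from $m$.

- Draw $\tau$ and $\tau'$ independently with probabilities $w_\tau(m)$.
- Set $\tau_1=\tau\cap\tau'$ or $\tau_1=\emptyset$, each with probability $1/2$.
- Draw $g\sim N(0,\gamma^{-1}I_n)$ and move to $P_\tau m+(P_\tau-P_{\tau_1})g$.

The prior is the law of this chain, started at zero and stopped after a geometric number of steps:
$$q=\sum_{k\ge0}2^{-k-1}\delta_0K^k.\tag{5}$$
It depends only on $X$ and $s$, is supported on $\bigcup_\tau V_\tau$, and satisfies $qK\le2q$.

**Algorithm 1: Model confidence set**

*Input:* $(X,Y)$, the sparsity bound $s$ and a threshold $t\ge0$.

1. Draw $m$ from (3) with the prior (5).
2. Compute $D_\tau$ for $\tau\in\mathcal T$.
3. Output $\hat\Gamma=\{\tau\in\mathcal T:D_\tau\le t\}$.

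Because $qK\le2q$, one more move cannot raise the tempered likelihood of $m$ by much on average. The next lemma states what this implies. It makes no assumption on the law of $Y$.

**Lemma 2.** *For the prior (5) there is a function $U=U(m,Y)\ge0$ with $\mathbb E(e^U\mid Y)\le5$ such that the following holds. Write $\ell_\tau=-\log w_\tau(m)$. For all $\tau\in\mathcal T$ and $\tau_1\subset\tau$,*
$$\|Q_\tau m\|^2+\|(P_\tau-P_{\tau_1})(Y-m)\|^2\le72\,(\gamma D_\tau+U+\ell_\tau+\ell_{\tau_1}+|\tau\setminus\tau_1|),\tag{6}$$
$$\|Q_\tau m\|^2+\|P_\tau(Y-m)\|^2\le72\,(\gamma D_\tau+U+\ell_\tau+s).\tag{7}$$

With $\tau_1=\tau$, inequality (6) shows that every retained model is close to $m$. With $\tau=\tau_0$, the two inequalities will show that $m$ is close to $X\mathcal N_{160s}(\beta_0)$.

### 3.3 Optimality in the linear model

**Theorem 2.** *In model (1), run Algorithm 1 with $t=18\log\{1/(1-\alpha)\}$. For every design, $\hat\Gamma$ is honest. Moreover, for every $\beta_0\in\Theta_s$ and every $\epsilon\in(0,1]$,*
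$$\mathbb E_{\beta_0}|\hat\Gamma\setminus\{\tau_0\}|\le2\bar Z\Big(\frac{1+\bar Z}{1-\alpha}\Big)^\epsilon,\qquad\bar Z=\bar Z_{c\epsilon,\,160s}(\beta_0).$$

**Remark 1.** Suppose the signal-to-noise ratio is multiplied by $c\epsilon$. By Theorem 1, every honest set then has size at least $\alpha^2\bar Z$ somewhere in $\mathcal N_{160s}(\beta_0)$. Thus $\hat\Gamma$ is locally minimax around all $\beta_0$ at once, up to this factor and the exponent $1+\epsilon$. The procedure does not depend on $\epsilon$.

We next derive the signal strength condition. For a family $\mathcal S\subset\mathcal T$ of supports and $b>0$, let
$$\Theta(b)=\{\beta:\mathrm{supp}(\beta)\in\mathcal S,\ |\beta_j|\ge b\text{ for all }j\in\mathrm{supp}(\beta)\}.$$
Let $d_1(\beta)\le d_2(\beta)\le\cdots$ be the distances $\|Q_\tau X\beta\|$ to the wrong models. For $1\le N<|\mathcal T|$, define
$$\Lambda_N=\inf_{\beta\in\Theta(b)}\ \min_{k\ge N}\frac{d_k(\beta)^2}{\log(2k/N)}.$$

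**Corollary 1.** *Consider model (1) with any design, and let $\epsilon\in(0,1]$.*

1. *If $\Lambda_N<1$, then every honest $\Gamma$ has $\sup_{\Theta(b)}\mathbb E|\Gamma\setminus\{\tau_0\}|\ge\alpha^2N/2$.*
2. *If $\Lambda_N\ge C/\epsilon$, then*
$$\sup_{\Theta(b)}\mathbb E|\hat\Gamma\setminus\{\tau_0\}|\le2\big(N-1+Ne^{-c\epsilon\Lambda_N}\big)\Big(\frac{2N}{1-\alpha}\Big)^\epsilon.$$

**Remark 2.** For $N=1$, the expected number of wrong models can be made small exactly when the $k$th nearest wrong model is at squared distance $\gtrsim\log(2k)$ for all $k$. When $|\tau_0|=s$, the condition of Shen et al. (2012) implies this, because at most $(p+1)^{2j}$ models have $|\tau_0\setminus\tau|\le j$. In the example of Section 4 their condition is stronger by a factor $s\log p$.

**Remark 3.** Exchanging a set $J\subset\tau_0$ of $k\ge1$ covariates for $k$ others gives
$$Z_1(\beta_0)\ge\binom{p-s}{k}\exp\Big(-\Big\|\sum_{j\in J}\beta_{0,j}X_j\Big\|^2\Big).$$
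Suppose the columns have norm $\sqrt n$ and $s\le p/2$. Then one coefficient of size $o(\sqrt{\log p/n})$ forces $p^{1-o(1)}$ wrong models into every honest set. For fixed $s$, Hou et al. (2024) obtain coverage with coefficients of order $\log p/n$. At that scale no short honest list exists.

### 3.4 Optimality in the logistic model

Split the observations into two fixed parts $(X_{(1)},y_{(1)})$ and $(X_{(2)},y_{(2)})$. The first part is used to linearize the model. The second is turned into an artificial response with almost unit variance. Put
$$H=s\log(2p)+\log\{8/(1-\alpha)\},$$
and let $C_*$ be the absolute constant fixed in Section A.4.

**Algorithm 2: Model confidence set for logistic regression**

*Input:* $(X,y)$, the sparsity bound $s$ and the level $\alpha$.

1. Let $\mathcal R$ be the set of $b\in\Theta_s$ such that
$$|\langle X_{(1)}\delta,\,y_{(1)}-\mu(X_{(1)}b)\rangle|\le8\sqrt H\,\|X_{(1)}\delta\|\quad\text{for all }\delta\in\Theta_{2s}.$$
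If $\mathcal R$ is empty, output $\mathcal T$. Otherwise choose $\hat\beta\in\mathcal R$, and put $\hat\eta=X_{(2)}\hat\beta$ and $\tilde X=\mathrm{diag}\{\mu'(\hat\eta)\}X_{(2)}$.
2. Output $\mathcal T$ unless both of the following hold:
$$\|X_{(2)}(b-\hat\beta)\|_4\le1\ \text{ for all }b\in\mathcal R,\qquad\sqrt H\,\|\tilde X\delta\|_4\le\|\tilde X\delta\|\ \text{ for all }\delta\in\Theta_{2s}.\tag{8}$$
3. For each observation $i$ in the second part, independently draw $\varepsilon_i\in\{-1,1\}$ with conditional mean $y_i-\mu(\hat\eta_i)$. Put $\tilde Y=\tilde X\hat\beta+\varepsilon$.
4. Run Algorithm 1 on $(\tilde X,\tilde Y)$ with $t=36\log\{C_*/(1-\alpha)\}$.

The following assumption is needed only for the size bound. Let $\Omega_{(k)}=\mathrm{diag}\{\mu'(X_{(k)}\beta_0)\}$.

**Assumption 1.** *There is $\kappa\in(0,1]$ such that, for all $\delta\in\Theta_{2s}$ and $k=1,2$,*
$$\|\Omega_{(k)}X_{(k)}\delta\|^2\ge\kappa\|X\delta\|^2,\qquad\|X\delta\|_4\le\frac{\kappa}{16\sqrt H}\|X\delta\|.$$

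The first inequality says that each part carries a fixed share of the information. The second says that no sparse linear predictor is concentrated on a few observations. Neither compares $\|X\delta\|$ with $\|\delta\|$, so the columns may be arbitrarily collinear.

**Theorem 3.** *In model (2), the output $\hat\Gamma$ of Algorithm 2 is honest for every design. If $(X,\beta_0)$ satisfies Assumption 1, then for every $\epsilon\in(0,1]$,*
$$\mathbb E_{\beta_0}|\hat\Gamma\setminus\{\tau_0\}|\le2\bar Z\Big(\frac{1+\bar Z}{1-\alpha}\Big)^\epsilon+p^{-s},\qquad\bar Z=\bar Z_{c\kappa\epsilon,\,480s/\kappa}(\beta_0).$$

The procedure does not use $\kappa$. Under Assumption 1, every $\beta\in\mathcal N_{480s/\kappa}(\beta_0)$ has $\|X(\beta-\beta_0)\|_\infty\le2$. The supremum in $\bar Z$ therefore involves only parameters whose Fisher information is comparable to that at $\beta_0$.

**Remark 4.** Let the rows be independent $N(0,\Sigma)$, where $\Sigma$ is arbitrary and may be singular. Suppose $\beta_0^\top\Sigma\beta_0\le\sigma_0^2$ and the two parts have equal size. If $n\ge C(\sigma_0)H^2$, then Assumption 1 holds with $\kappa=\kappa(\sigma_0)>0$, with probability at least $1-e^{-H}$. See Section A.5.

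## 4 An Example

Let $s\ge2$ and $p=2s$. Write $\delta=(\delta_1,\delta_2)$ in two blocks of length $s$, with averages $\bar\delta_1$ and $\bar\delta_2$. Define the design by
$$X\delta=\big(s(\delta_1-\bar\delta_1\mathbf 1),\ \ s(\delta_2-\bar\delta_2\mathbf 1),\ \ s(\bar\delta_1+\bar\delta_2),\ \ \bar\delta_1\big)\in\mathbb R^{2s+2}.$$
Let $\tau_0$ be the first block and $\tau^\dagger$ the second. The two groups of covariates have nearly the same sum, so $\tau^\dagger$ is the only serious competitor of $\tau_0$.

Say that a rule *ranks by fit* if, whenever it retains a model, it retains every model of the same cardinality with a smaller residual sum of squares. Confidence sets based on $F$ tests or likelihood ratio tests against a common larger model are of this type.

**Proposition 1.** *Consider model (1) with this design.*

1. *For $\mathcal S=\{\tau_0\}$ we have $\Lambda_1\ge cb^2$. Hence, for $b\ge C$, Algorithm 1 retains on average at most $Ce^{-cb^2}/(1-\alpha)$ wrong models on $\Theta(b)$, uniformly in $s$.*
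2. *Let $s\to\infty$ and $\beta_0=(b\mathbf 1,0)$ with $b^2=o(\sqrt s)$. Every honest rule that ranks by fit retains $\tau^\dagger$ with probability at least $\alpha-1/2-o(1)$.*
3. *For every sequence of honest sets there are vectors $\beta_0$ with support $\tau_0$ such that $Z_\lambda(\beta_0)\to0$ for each fixed $\lambda>0$, while $\mathbb P_{\beta_0}(\tau^\dagger\in\Gamma)\ge\alpha-o(1)$.*

For $\alpha>1/2$, ranking by fit thus needs $b^2\gtrsim\sqrt s$ where a constant suffices. Part 3 shows that no procedure satisfies Theorem 2 with $Z$ in place of $\bar Z$.

## 5 Conclusions and Discussions

The smallest expected size of an honest model confidence set is governed by the number of wrong models at each distance from the truth. In the local minimax sense, the unknown coefficients and the search over models together cost only a constant factor in the signal-to-noise ratio and a small loss in the exponent. No signal strength condition is needed for coverage, and Corollary 1 gives the condition under which the list is short.

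These results describe statistical limits. The constants are conservative, and we do not claim that the posterior (3) can be sampled in polynomial time. The linear model is treated with known noise level. For logistic regression with Gaussian covariates, our size bound needs $n\gtrsim(s\log p)^2$, and we do not know whether it holds for smaller samples. A similar characterization of the quantiles of the size, in place of its expectation, also remains open.

## A Proofs

Throughout, $v=X\beta_0$, $P_0=P_{\tau_0}$, $Q_0=Q_{\tau_0}$ and $D_0=D_{\tau_0}$.

### A.1 Proof of Theorem 1

Fix $\tau\ne\tau_0$, and choose $b$ supported within $\tau$ with $Xb=P_\tau v$. It is a limit of vectors with support exactly $\tau$, so honesty and continuity give $\mathbb P_b(\tau\in\Gamma)\ge\alpha$.

Put $d=Xb-v$. In model (1), $\mathbb E_{\beta_0}(d\mathbb P_b/d\mathbb P_{\beta_0})^2=e^{\|d\|^2}$. In model (2), with $\psi(u)=\log(1+e^u)$, this second moment equals
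$$\exp\sum_i\{\psi(v_i+2d_i)-2\psi(v_i+d_i)+\psi(v_i)\}\le e^{\|d\|^2/4},$$
because $\psi''\le1/4$. In both cases the Cauchy–Schwarz inequality gives
$$\alpha^2\le\mathbb P_{\beta_0}(\tau\in\Gamma)\,e^{\|Q_\tau v\|^2}.$$
Summing the resulting lower bounds over $\tau\ne\tau_0$ proves the theorem. ∎

### A.2 Proofs in Section 3.2

**Proof of Lemma 1.** Condition on $P_0Y$, which is independent of $Q_0Y=Q_0z$. Put $u=Q_0m$, so that $D_0=\langle u,z\rangle-\|u\|^2/4$. We have
$$\|Y-m\|^2=\|P_0(Y-m)\|^2+\|u\|^2-2\langle u,z\rangle+\|Q_0z\|^2.$$
Let $a=3\gamma^2/2$. The law of $u$ given $Y$ is therefore proportional to
$$\exp(\gamma\langle u,z\rangle+a\|u\|^2)\,\pi(du),$$
where $\pi$ is the image under $Q_0$ of the probability measure proportional to
$$\exp\{-\gamma\|P_0(Y-m)\|^2/2-(a+\gamma/2)\|Q_0m\|^2\}\,q(dm).$$
The measure $\pi$ depends only on $P_0Y$ and has finite moments. Let $\bar u$ be its mean.

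By Jensen's inequality, the normalizing constant of the law of $u$ is at least $\exp(\gamma\langle\bar u,z\rangle+a\|\bar u\|^2)$. Hence
$$\mathbb E(e^{\gamma D_0}\mid Y)\le\int\exp\{\gamma\langle2u-\bar u,z\rangle+(a-\gamma/4)\|u\|^2-a\|\bar u\|^2\}\,\pi(du).$$
Integrating over $Q_0z$ replaces the first term in the exponent by
$$\gamma^2\|2u-\bar u\|^2/2\le3\gamma^2\|u\|^2+a\|\bar u\|^2.$$
The exponent is then at most $(9\gamma^2/2-\gamma/4)\|u\|^2$, which is zero for $\gamma=1/18$. ∎

**Proof of Lemma 2.** Let $\mathcal L(m)=\exp(-\gamma\|Y-m\|^2/2)$, and put
$$S=\frac1{\mathcal L(m)}\int\mathcal L(m')\,K(m,dm'),\qquad U=\log(1+2S).$$
Since $qK=2q-\delta_0\le2q$,
$$\mathbb E(S\mid Y)=\frac{\int\mathcal L\,d(qK)}{\int\mathcal L\,dq}\le2.$$
Thus $\mathbb E(e^U\mid Y)\le5$.

Fix $\tau_1\subset\tau$. The projection $R=P_\tau-P_{\tau_1}$ has rank $k\le|\tau\setminus\tau_1|$. By (4),
$$\|Y-m\|^2-\|Y-P_\tau m\|^2=\tfrac12\|Q_\tau m\|^2-2D_\tau.$$
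Also $R(Y-P_\tau m)=R(Y-m)$. A Gaussian integral over $g\sim N(0,\gamma^{-1}I)$ now gives
$$\frac{\mathbb E_g\,\mathcal L(P_\tau m+Rg)}{\mathcal L(m)}=2^{-k/2}\exp\Big\{\frac\gamma4\|Q_\tau m\|^2+\frac\gamma4\|R(Y-m)\|^2-\gamma D_\tau\Big\}.$$

The quantity $S$ is at least this expression times the probability that $K$ selects the pair $(\tau,\tau_1)$. That probability is at least $w_\tau(m)w_{\tau_1}(m)/2$. When $\tau_1=\emptyset$ it is at least $w_\tau(m)/2$. Taking logarithms and multiplying by $4/\gamma=72$ gives (6) and (7). ∎

### A.3 Proofs in Section 3.3

We use the following noise condition, which standard Gaussian noise satisfies:
$$\mathbb E\,e^{\langle a,z\rangle}\le e^{\|a\|^2+1}\quad\text{for all }a.\tag{9}$$
Define $B\ge0$ by
$$e^B=1+e^{\|P_0z\|^2/8-s}+\sum_{\tau_1\subset\tau_0}w_{\tau_1}(v)\,e^{\|(P_0-P_{\tau_1})z\|^2/8-|\tau_0\setminus\tau_1|}.$$

**Lemma 3.** *Under (9), $\mathbb Ee^B\le7$. Moreover, with probability at least $1-e^{-4H}$,*
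$$|\langle X\delta,z\rangle|\le8\sqrt H\,\|X\delta\|\quad\text{for all }\delta\in\Theta_{2s}.\tag{10}$$

*Proof.* Let $R$ be an orthogonal projection of rank $k$, and let $g\sim N(0,I)$ be independent of $z$. Then
$$\mathbb Ee^{\|Rz\|^2/8}=\mathbb Ee^{\langle Rg,z\rangle/2}\le e\,\mathbb Ee^{\|Rg\|^2/4}=e\,2^{k/2}.$$
This gives $\mathbb Ee^B\le1+2e\le7$.

For (10), apply Markov's inequality to the projections onto the spaces $V_\tau+V_{\tau'}$. There are at most $e^{2H}$ of them, each of dimension at most $2s$. The failure probability is at most $e^{2H}\cdot e\,2^s\cdot e^{-8H}\le e^{-4H}$. ∎

The next lemma is deterministic and is used for both regression models.

**Lemma 4.** *Let $Y=X\beta_0+z$ for any $z\in\mathbb R^n$, and put $T=\gamma(D_0)_++U+B$. Let $0<\lambda\le\lambda_0/2$ and $\bar Z=\bar Z_{\lambda,160s}(\beta_0)$. There is an absolute constant $C_1$ such that the output of Algorithm 1 satisfies*
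$$|\hat\Gamma\setminus\{\tau_0\}|\le\bar Z\,(1+\bar Z)^{C_1\lambda}\,e^{C_1\lambda(t+T)}.$$

*Proof.* Put $L=\log(1+\bar Z)$.

*Step 1: a point of the neighborhood near $m$.* Consider the closed convex set
$$\mathcal P=\{X\beta:\mathrm{supp}(\beta)=\tau_0,\ \beta_j/\beta_{0,j}\ge1/2\text{ for }j\in\tau_0\}=v/2+\mathrm{cone}\{\beta_{0,j}X_j:j\in\tau_0\}.$$
Let $X\beta^\circ$ be the projection of $m$ onto $\mathcal P$, with $\beta^\circ$ satisfying the constraints. Put $\xi=m-X\beta^\circ$ and
$$\tau_1=\{j\in\tau_0:\beta_j^\circ/\beta_{0,j}>1/2\},\qquad Q_1=Q_{\tau_1}.$$
The optimality conditions are $\langle\xi,\beta_{0,j}X_j\rangle\le0$ for $j\in\tau_0$, with equality for $j\in\tau_1$. Thus $\xi=Q_1\xi$ and $\langle\xi,Q_1v\rangle=\langle\xi,v\rangle\le0$. Since $X\beta^\circ-v/2\in V_{\tau_1}$, we have
$$Q_1m=\xi+Q_1v/2,\qquad Q_1(m-v)=\xi-Q_1v/2.$$
With $A_1=\|Q_1(m-v)\|^2$, it follows that
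$$\|Q_0m\|^2\le\|Q_1m\|^2\le\|\xi\|^2+\tfrac14\|Q_1v\|^2\le A_1.\tag{11}$$

Put $A_2=(\|P_0(m-v)\|^2-160s)_+$ and $A=A_1+A_2$. Since $v\in\mathcal P\subset V_{\tau_0}$ and projection onto $\mathcal P$ is a contraction, $\|X\beta^\circ-v\|\le\|P_0(m-v)\|$.

Let $\beta^*$ be the last point of the segment from $\beta_0$ to $\beta^\circ$ that lies in $\mathcal N_{160s}(\beta_0)$. Then
$$\|X(\beta^\circ-\beta^*)\|^2=\big(\|X\beta^\circ-v\|-\sqrt{160s}\big)_+^2\le A_2.$$
Together with (11), this gives $\|m-X\beta^*\|^2\le2A$. Therefore
$$\|Q_\tau X\beta^*\|^2\le2\|Q_\tau m\|^2+4A\quad\text{for all }\tau\in\mathcal T.\tag{12}$$

*Step 2: the weights.* By (12), $W(m)\le e^{2\lambda_0A}\{1+Z_{\lambda_0/2}(\beta^*)\}$. With (11) and $\lambda\le\lambda_0/2$, this gives
$$\log W(m)\le L+2\lambda_0A,\qquad\max(\ell_{\tau_0},\ell_{\tau_1})\le L+3\lambda_0A.\tag{13}$$

Let $k=|\tau_0\setminus\tau_1|$. By (11), each of the $2^k$ models between $\tau_1$ and $\tau_0$ is within squared distance $4A$ of $v$. Hence $2^ke^{-4\lambda_0A}\le W(v)\le e^L$. We obtain
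$$k\le2L+8\lambda_0A,\qquad-\log w_{\tau_1}(v)\le L+4\lambda_0A.\tag{14}$$
The bound on $k$ is what removes the dependence on $s$.

*Step 3: a bound on $A$.* Let $R=P_0-P_{\tau_1}$. By (6), (13), (14) and the definition of $B$,
$$\|Q_0m\|^2+\|R(Y-m)\|^2\le72(T+4L+14\lambda_0A),$$
$$\|Rz\|^2\le8(T+3L+12\lambda_0A).$$
We have $A_1=\|Q_0m\|^2+\|R(m-v)\|^2$ and $m-v=z-(Y-m)$. Therefore
$$A_1\le160(T+4L+14\lambda_0A).$$
In the same way, (7) and $\|P_0z\|^2\le8(T+s)$ give
$$\|P_0(m-v)\|^2\le160s+160(T+L+3\lambda_0A).$$
Adding the resulting bounds on $A_1$ and $A_2$ yields $A\le320T+800L+2720\lambda_0A$. Since $\lambda_0=10^{-4}$,
$$A\le1100(T+L),\qquad\log W(m)\le2(T+L).\tag{15}$$

*Step 4: counting.* Let $\tau\in\hat\Gamma$. Apply (6) with both models equal to $\tau$:
$$\|Q_\tau m\|^2\le72\{\gamma t+T+2\lambda_0\|Q_\tau m\|^2+2\log W(m)\}.$$
Since $144\lambda_0<1/2$, inequalities (12) and (15) give $\|Q_\tau X\beta^*\|^2\le C_1(t+T+L)$. Each wrong model in $\hat\Gamma$ therefore contributes at least $e^{-C_1\lambda(t+T+L)}$ to $Z_\lambda(\beta^*)$. As $Z_\lambda(\beta^*)\le\bar Z$, the lemma follows. ∎

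**Proof of Theorem 2.** Lemma 1 and Markov's inequality give $\mathbb P(D_0>t)\le e^{-\gamma t}=1-\alpha$, which is honesty.

By Lemmas 1, 2 and 3 and Hölder's inequality, $\mathbb Ee^{T/3}\le(2\cdot5\cdot7)^{1/3}$. If $3C_1\lambda\le1$, Jensen's inequality then gives
$$\mathbb Ee^{C_1\lambda(t+T)}\le70^{C_1\lambda}(1-\alpha)^{-18C_1\lambda}.$$
Apply Lemma 4 with $\lambda=c\epsilon$ and $c$ small enough. ∎

**Proof of Corollary 1.** If $\Lambda_N<1$, there are $\beta\in\Theta(b)$ and $k\ge N$ with $d_k(\beta)^2<\log(2k/N)$. Then $Z_1(\beta)\ge ke^{-d_k(\beta)^2}\ge N/2$, and Theorem 1 gives part 1.

For part 2, let $\beta_0\in\Theta(b)$ and $\beta\in\mathcal N_{160s}(\beta_0)$. Then $2\beta\in\Theta(b)$, so $d_k(\beta)^2\ge\frac14\Lambda_N\log(2k/N)$ for $k\ge N$. Let $c$ be the constant of Theorem 2 and put $a=c\epsilon\Lambda_N/4$. By assumption $a\ge2$, and hence
$$Z_{c\epsilon}(\beta)\le N-1+2^{-a}\sum_{k\ge N}(N/k)^2\le N-1+2^{-a/2}N.$$
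In particular $1+\bar Z\le2N$. Now apply Theorem 2. ∎

### A.4 Proof of Theorem 3

Lemma 1 is the only step above that needs Gaussian noise. We transfer it to random signs with the following comparison.

**Lemma 5.** *Let $F=F_1/F_2$ with $F_k(z)=\int e^{\langle a,z\rangle}\nu_k(da)$, where $\nu_1,\nu_2$ are finite nonzero measures on $\{a:\|a\|_4\le M\}$. Let $\varepsilon$ have independent entries in $\{-1,1\}$ and mean $\bar\varepsilon$, with $\|\bar\varepsilon\|_4\le1$. Let $g\sim N(0,I)$. Then*
$$\mathbb EF(\varepsilon-\bar\varepsilon)\le C_M\,\mathbb EF(g),$$
*where $C_M$ depends only on $M$.*

*Proof.* Let $\mathbb E_{k,z}$ denote expectation under the probability measure proportional to $e^{\langle a,z\rangle}\nu_k(da)$. Put
$$h_i(z)=(\mathbb E_{1,z}a_i^4+\mathbb E_{2,z}a_i^4)^{1/4},\qquad\text{so that}\quad\sum_ih_i^4\le2M^4.$$
The derivatives $\partial_i^j\log F_k$ are cumulants of $a_i$. Hence $|\partial_i^jF|\le Ch_i^jF$ for $j\le4$. Since $|a_i|\le M$, changing $z_i$ by $x$ changes $h_i^jF$ by a factor of at most $e^{4M|x|}$, for $0\le j\le4$.

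Put $\zeta=\varepsilon-\bar\varepsilon$. Then
$$|\zeta_i|\le2,\qquad\mathbb E\zeta_i=0,\qquad\mathbb E\zeta_i^2=1-\bar\varepsilon_i^2,\qquad|\mathbb E\zeta_i^3|\le2|\bar\varepsilon_i|.$$
For $u\in[0,1]$, let $z^u$ have independent coordinates, distributed as $\zeta_i$ with probability $u$ and as $g_i$ otherwise. Take it independent of $\zeta$ and $g$. Write $z^{u,i}(x)$ for $z^u$ with coordinate $i$ replaced by $x$. The function $\phi(u)=\mathbb EF(z^u)$ satisfies
$$\phi'(u)=\sum_i\mathbb E\big[F\{z^{u,i}(\zeta_i)\}-F\{z^{u,i}(g_i)\}\big].$$

Expand both terms to third order around $x=0$. The terms of order zero and one cancel in expectation. The $i$th summand is therefore at most
$$C_M\,\mathbb E\big[\{(\bar\varepsilon_i^2h_i^2+|\bar\varepsilon_i|h_i^3+h_i^4)F\}(z^{u,i}(0))\big]\le C_M'\,\mathbb E\big[\{(\bar\varepsilon_i^4+h_i^4)F\}(z^{u,i}(0))\big].$$
The coordinate $z_i^u$ is independent of $z^{u,i}(0)$, and $\mathbb Ee^{-4M|z_i^u|}\ge e^{-4M}$. So we may replace $z^{u,i}(0)$ by $z^u$ at the cost of a factor $e^{4M}$. Summing over $i$ gives $\phi'\le C_M''\phi$. Integrating from $0$ to $1$ proves the lemma. ∎

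**Proof of Theorem 3.**

*Step 1: the artificial linear model.* By Hoeffding's lemma, $y_{(1)}-\mu(X_{(1)}\beta_0)$ satisfies (9). Lemma 3 gives $\mathbb P(\beta_0\notin\mathcal R)\le e^{-4H}$.

In Steps 1 to 3 we condition on the first part of the data, and assume that $\beta_0\in\mathcal R$ and that (8) holds. All projections now refer to $\tilde X$, and $v=\tilde X\beta_0$.

Put $d=X_{(2)}(\beta_0-\hat\beta)$, so that $\|d\|_4\le1$. The signs $\varepsilon_i$ are independent with means $\bar\varepsilon_i=\mu(\hat\eta_i+d_i)-\mu(\hat\eta_i)$, and $\|\bar\varepsilon\|_4\le1$. We can write
$$\tilde Y=v+z,\qquad z=(\varepsilon-\bar\varepsilon)+\rho,\qquad\rho_i=\bar\varepsilon_i-\mu'(\hat\eta_i)d_i.$$
Taylor's theorem gives $|\rho_i|\le d_i^2$, so $\|\rho\|\le1$. By Hoeffding's lemma, $\mathbb Ee^{\langle a,z\rangle}\le e^{\|a\|^2/2+\|a\|}$. Thus $z$ satisfies (9).

*Step 2: localization.* By Lemmas 2 and 3, with probability at least $1-2e^{-4H}$ we have both $U\le5H$ and (10) for $\tilde X$.

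Since $m$ lies in some $V_\tau$, the vector $Q_0m$ belongs to $\tilde X\Theta_{2s}$. On the event above,
$$D_0\le8\sqrt H\,\|Q_0m\|-\tfrac14\|Q_0m\|^2\le64H,\qquad\|P_0z\|^2\le64H.$$
Also $\ell_{\tau_0}\le H+\lambda_0\|Q_0m\|^2$ and $s\le H$. Inequality (7) then gives $\|m-v\|^2\le C_2H$ for an absolute constant $C_2$. Hence the set
$$\mathbb B=\Big\{m\in\bigcup_\tau V_\tau:\|m-v\|^2\le C_2H\Big\}$$
satisfies $\mathbb P(m\notin\mathbb B)\le2e^{-4H}$. In particular $q(\mathbb B)>0$.

*Step 3: the analogue of Lemma 1.* For any vector $z$, let $F(z)$ be the mean of $e^{\gamma D_0/2}$ under (3), with response $v+z$ and with $q$ conditioned on $\mathbb B$. Restricting the prior only decreases the normalizing integral, so
$$\mathbb E\big(e^{\gamma D_0/2}1\{m\in\mathbb B\}\big)\le\mathbb EF(z).$$

The function $F(\rho+\cdot)$ has the form required by Lemma 5. Its exponents are $a=\gamma(m-v)+\gamma Q_0m/2$ in the numerator and $a=\gamma(m-v)$ in the denominator. These vectors lie in $\tilde X\Theta_{2s}$ and have squared norm at most $C_2H$. By (8), $\|a\|_4^2\le C_2$.

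Lemma 5, followed by a Gaussian change of measure and the Cauchy–Schwarz inequality, gives
$$\mathbb EF(z)\le C\,\mathbb EF(\rho+g)\le Ce^{\|\rho\|^2/2}\{\mathbb EF(g)^2\}^{1/2}.$$
By Jensen's inequality and Lemma 1 for the conditioned prior, $\mathbb EF(g)^2\le1$. Thus, for an absolute constant $C_3\ge1$,
$$\mathbb E\big(e^{\gamma D_0/2}1\{m\in\mathbb B\}\big)\le C_3.\tag{16}$$

*Step 4: honesty.* Set $C_*=2C_3$. If the algorithm stops in its first or second step, it outputs $\mathcal T$, which contains $\tau_0$. Therefore, unconditionally,
$$\mathbb P(\tau_0\notin\hat\Gamma)\le3e^{-4H}+C_3e^{-\gamma t/2}\le1-\alpha.$$

*Step 5: the checks (8) hold under Assumption 1.* Suppose $\beta_0\in\mathcal R$. Let $b\in\mathcal R$ and $\delta=b-\beta_0$. The function
$$f(u)=\big\langle X_{(1)}\delta,\ \mu\{X_{(1)}(\beta_0+u\delta)\}-\mu(X_{(1)}\beta_0)\big\rangle$$
is nondecreasing. By the definition of $\mathcal R$, $f(1)\le16\sqrt H\,\|X\delta\|$.

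Suppose that $\|X\delta\|>8\sqrt H/\kappa$. Choose $u<1$ with $u\|X\delta\|=8\sqrt H/\kappa$. Assumption 1 gives $\|uX\delta\|_\infty\le1/2$. Since $|(\log\mu')'|\le1$ and $\mu'\ge4(\mu')^2$,
$$f(u)\ge4e^{-1/2}u\,\|\Omega_{(1)}X_{(1)}\delta\|^2\ge32e^{-1/2}\sqrt H\,\|X\delta\|>f(1).$$
This is a contradiction. Hence $\|X\delta\|\le8\sqrt H/\kappa$, and so $\|X(b-\beta_0)\|_4\le1/2$ for every $b\in\mathcal R$. The first check follows by the triangle inequality.

Taking $b=\hat\beta$ shows that $\mu'(\hat\eta_i)\ge e^{-1/2}\mu'(x_i^\top\beta_0)$. Therefore
$$\|\tilde X\delta\|^2\ge\frac\kappa3\|X\delta\|^2\quad\text{for all }\delta\in\Theta_{2s}.\tag{17}$$
The second check follows from (17), from $\|\tilde X\delta\|_4\le\|X\delta\|_4$ and from Assumption 1.

*Step 6: size.* By (17), the quantity $\bar Z_{\lambda,160s}(\beta_0)$ for the design $\tilde X$ is at most $\bar Z_{\lambda\kappa/3,\,480s/\kappa}(\beta_0)$ for the design $X$.

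Given the first part of the data, on the event $\beta_0\in\mathcal R$, inequality (16), Lemmas 2 and 3 and Hölder's inequality give
$$\mathbb E\big(e^{T/6}1\{m\in\mathbb B\}\big)\le C.$$
Apply Lemma 4 with $\lambda=c\epsilon$, as in the proof of Theorem 2. This bounds the contribution of the event $\{\beta_0\in\mathcal R,\ m\in\mathbb B\}$ by the first term in the theorem. The complement contributes at most $3e^{-4H}|\mathcal T|\le p^{-s}$. ∎

### A.5 Proof of Remark 4

Fix a union of two models. For $\delta$ supported on it, we can write $X\delta=G\theta$, where $G$ is an $n\times k$ standard Gaussian matrix, $k\le2s$ and $\|\theta\|^2=\delta^\top\Sigma\delta$. We use two standard facts (see Vershynin, 2018).

- By the Chevet–Gordon inequality and Gaussian concentration, $\sup_{\|\theta\|=1}\|G\theta\|_4\le(3n)^{1/4}+\sqrt k+\sqrt{2u}$ with probability at least $1-e^{-u}$.
- For $n$ independent copies of a vector in $\mathbb R^k$ with bounded sub-Gaussian norm, and $k+u\le n$, the sample second moment matrix is within $C\sqrt{(k+u)/n}$ of its mean in operator norm, with probability at least $1-2e^{-u}$.

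Apply the second fact to the rows $G_i$, and to the vectors $\mu'(x_i^\top\beta_0)G_i$ in each part. The event $|x_i^\top\beta_0|>2\sigma_0$ has probability less than $0.05$. By the Cauchy–Schwarz inequality, the latter vectors thus have second moment matrix at least $\frac12\mu'(2\sigma_0)^2I$.

Take $u=5H$ and a union bound over the at most $e^{2H}$ supports. For $n\ge C(\sigma_0)H^2$ we obtain the first inequality of Assumption 1 with $\kappa=c\,\mu'(2\sigma_0)^2$. We also obtain $\|X\delta\|_4\le Cn^{-1/4}\|X\delta\|$, which gives the second inequality. ∎

### A.6 Proof of Proposition 1

*Part 1.* Let $\beta=(\beta_1,0)$, where every entry of $\beta_1$ has absolute value at least $b$. Then
$$\|Q_{\tau^\dagger}X\beta\|^2=s^2\|\beta_1-\bar\beta_1\mathbf 1\|^2+\bar\beta_1^2\ge b^2.\tag{18}$$
Indeed, the second term is at least $b^2$ if all signs agree, and the first term is otherwise.

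Any other wrong model $\tau$ omits some $j\in\tau_0$ and some $k\in\tau^\dagger$. Let $\delta$ be $\beta$ minus a vector supported within $\tau$. Its $j$th and $k$th entries have a sum of absolute value at least $b$. That sum equals $1/s$ times a sum of three coordinates of $X\delta$. Hence
$$\|Q_\tau X\beta\|^2\ge s^2b^2/3.\tag{19}$$
There are at most $4^s$ models, so $\Lambda_1\ge cb^2$. Corollary 1 with $N=\epsilon=1$ gives the size bound.

*Part 2.* The spaces $V_{\tau_0}$ and $V_{\tau^\dagger}$ contain mutually orthogonal subspaces of dimension $s-1$, on which the mean of $Y$ vanishes. Each has one further direction, lying in the plane of the last two coordinates. Therefore
$$\|Q_{\tau^\dagger}Y\|^2-\|Q_{\tau_0}Y\|^2=\chi_1-\chi_2+O_P(1+b^2),$$
where $\chi_1$ and $\chi_2$ are independent $\chi^2_{s-1}$ variables. If $b^2=o(\sqrt s)$, the difference is negative with probability tending to $1/2$. Intersecting this event with $\{\tau_0\in\Gamma\}$ proves the claim.

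*Part 3.* Let $b=s^{-1/4}$ and $a^2=s^{1/4}/(s-1)$. Let $\vartheta$ have independent uniform coordinates $\pm a$ in an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^s$, and put $\beta_\vartheta=(b\mathbf 1+\vartheta/s,\,0)$. For large $s$, all its nonzero entries exceed $b/2$. By (18) and (19),
$$Z_\lambda(\beta_\vartheta)\le e^{-\lambda s^{1/4}}+4^se^{-\lambda s^{3/2}/12}\to0.$$

The vector $\beta^\dagger=(0,b\mathbf 1)$ has support $\tau^\dagger$, and $X(\beta_\vartheta-\beta^\dagger)=(\vartheta,0,0,b)$. The $\chi^2$ divergence of the mixture of the $\mathbb P_{\beta_\vartheta}$ from $\mathbb P_{\beta^\dagger}$ is therefore
$$e^{b^2}\cosh(a^2)^{s-1}-1\to0.$$
Honesty at $\beta^\dagger$ implies that $\mathbb P_{\beta_\vartheta}(\tau^\dagger\in\Gamma)\ge\alpha-o(1)$ for some $\vartheta$. ∎
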